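# A Short Convergence Proof for Truncated Iterated Projections Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steihaug proved that the iterated projections defining a sparse and symmetric least change secant update may be stopped after any positive number of sweeps. The resulting inexact quasi-Newton method converges linearly from good initial data near a zero at which the Jacobian is nonsingular and Hölder continuous, provided that the relative residuals stay below a constant less than one. It converges superlinearly if they also tend to zero. We give a short, self-contained proof of this theorem, consisting of one matrix inequality and one induction.

**Keywords:** Least change secant updates, iterated projections, inexact quasi-Newton methods

**Running Title:** A Short Proof for Truncated Projections

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable near a solution $x^*$ of

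$$F(x)=0. \tag{1.1}$$

A quasi-Newton method for (1.1) carries a point $x_k$ and an approximation $B_k$ to the Jacobian. It computes a step $s_k$ from $B_ks_k\approx-F(x_k)$ and revises $B_k$ using $y_k=F(x_k+s_k)-F(x_k)$. A least change secant update does this by projecting $B_k$ onto the matrices that have the structure of $F'$ and lie in $\mathcal Q(y_k,s_k)$, where

$$\mathcal Q(y,s)=\{X\in\mathbb R^{n\times n}:Xs=y\}.$$

Suppose that the structure is described by two affine spaces $\mathcal A$ and $\mathcal C$, such as the sparse matrices and the symmetric matrices. Projecting onto $\mathcal C\cap\mathcal A\cap\mathcal Q(y_k,s_k)$ may be costly. A cheaper choice is

$$B_{k+1}=\bigl(P_{\mathcal C}\,P_{\mathcal A\cap\mathcal Q(y_k,s_k)}\bigr)^{m_k}B_k,\qquad m_k\ge1, \tag{1.2}$$

where the projections are orthogonal in a fixed inner product on $\mathbb R^{n\times n}$. The least change update is recovered as $m_k\to\infty$ [6]. Steihaug [13, Theorems 3.3 and 3.5] showed that, under the hypotheses recalled in Section 3, every choice of the integers $m_k\ge1$ preserves local and superlinear convergence.

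The map (1.2) is in general not a projection, and $B_{k+1}$ need not satisfy the secant equation. The proof in [13] therefore measures progress toward an averaged Jacobian, which changes at each step. It converts this into two separate estimates relative to $F'(x^*)$. It then invokes a local convergence theorem and a characterization of superlinear convergence, both proved elsewhere. Can one work with $F'(x^*)$ directly and dispense with these results?

In Section 2 we show that, apart from its last projection, the update averages the old error and the error of the averaged Jacobian. Convexity of the square then gives the only matrix inequality we need. In Section 3 we derive both of Steihaug's theorems from it by a single induction, and we compare the argument with earlier work. No result from the references is used in the proofs.

## 2. Truncated Least Change Updates

Let $\langle\cdot,\cdot\rangle$ be the inner product on $\mathbb R^{n\times n}$ that defines the projections, and let $\|\cdot\|$ be its norm. The Frobenius norm and any fixed weighted Frobenius norm are examples. Let $|\cdot|$ and $|\cdot|_*$ be any two norms on $\mathbb R^n$. Multiplying the inner product by a positive constant changes no projection, so we may and do assume that

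$$|Xz|\le\|X\|\,|z|_*\qquad\text{for all }X\in\mathbb R^{n\times n},\ z\in\mathbb R^n. \tag{2.1}$$

**Lemma 2.1:** Let $\mathcal A$ and $\mathcal C$ be affine subspaces of $\mathbb R^{n\times n}$, let $J,M\in\mathcal A\cap\mathcal C$, and let $y=Ms$ with $s\ne0$. For any matrix $B$ and any integer $m\ge1$, the matrix $B_+=(P_{\mathcal C}P_{\mathcal A\cap\mathcal Q(y,s)})^mB$ satisfies

$$\|B_+-J\|^2+\left[\frac{|(B-J)s|}{|s|_*}\right]^2\le\|B-J\|^2+\|M-J\|^2. \tag{2.2}$$

**Proof.** Put $E=B-J$ and $D=M-J$. Both $\mathcal A\cap\mathcal Q(y,s)$ and $\mathcal C$ contain $M$. Let $P$ and $R$ be the orthogonal projectors onto the linear spaces $(\mathcal A\cap\mathcal Q(y,s))-M$ and $\mathcal C-M$, respectively. Then $B_+-M=(RP)^m(E-D)$, and $RD=D$ because $J\in\mathcal C$. Hence

$$B_+-J=R\bigl(HE+(I-H)D\bigr),\qquad H=P(RP)^{m-1}. \tag{2.3}$$

The product $H=PRP\cdots RP$ reads the same in both directions. Writing its middle factor twice gives $H=U^*U$, where $U$ is the product of the $m$ rightmost factors. Since $U$ applies $P$ first and then only orthogonal projectors,

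$$0\le\langle HX,X\rangle=\|UX\|^2\le\|PX\|^2\le\|X\|^2\qquad\text{for all }X.$$

Thus $H$ has an orthonormal eigenbasis with eigenvalues $\lambda\in[0,1]$. Apply the inequality $(\lambda a+(1-\lambda)b)^2\le\lambda a^2+(1-\lambda)b^2$ to each coordinate in this basis. By (2.3),

$$\begin{aligned}
\|B_+-J\|^2&\le\|HE+(I-H)D\|^2\\
&\le\langle HE,E\rangle+\langle(I-H)D,D\rangle\le\|PE\|^2+\|D\|^2.
\end{aligned} \tag{2.4}$$

Every matrix in the range of $P$ annihilates $s$, so $Es=(E-PE)s$. By (2.1),

$$\left[\frac{|Es|}{|s|_*}\right]^2\le\|E-PE\|^2=\|E\|^2-\|PE\|^2. \tag{2.5}$$

Adding (2.4) and (2.5) gives (2.2). ∎

## 3. Convergence for Sparse and Symmetric Updates

From now on $J=F'(x^*)$ and $|z|_*=|Jz|$, where $|\cdot|$ is the vector norm in which residuals are measured. We make the following assumptions.

1. $F(x^*)=0$, and $F$ is of class $C^1$ on an open set $\Omega$ containing $x^*$.
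2. $J$ is nonsingular, so that $|\cdot|_*$ is a norm.
3. For some $L\ge0$ and $0<p\le1$, we have $\|F'(x)-J\|\le L|x-x^*|_*^p$ for all $x\in\Omega$.
4. $F'(x)\in\mathcal A\cap\mathcal C$ for all $x\in\Omega$, where $\mathcal A$ and $\mathcal C$ are affine subspaces of $\mathbb R^{n\times n}$.

By equivalence of norms, other norms in assumption 3 or in the initial conditions below would only change the constants $L$, $\varepsilon$ and $\delta$.

Let $\mathcal S$ be the matrices with a prescribed symmetric sparsity pattern, and let $\mathcal T$ be the symmetric matrices. The three methods of [13] are the following cases of (1.2), with Frobenius projections.

| Underlying update | $\mathcal A$ | $\mathcal C$ | Equation in [13] |
|---|---|---|---|
| Schubert | $\mathcal S$ | $\mathcal T$ | (3.6) |
| Powell symmetric Broyden | $\mathcal T$ | $\mathcal S$ | (3.9) |
| Broyden | $\mathbb R^{n\times n}$ | $\mathcal S\cap\mathcal T$ | (3.11) |

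In each case assumption 4 says that $F'$ is sparse and symmetric. Our setting also contains the extension to general subspaces and fixed scalings stated at the end of [13]. The inexact quasi-Newton method is as follows.

> Choose $x_0$ and $B_0$.
>
> FOR $k=0,1,\dots$ WHILE $F(x_k)\ne0$ DO
>
> - Take any $s_k$ with $|B_ks_k+F(x_k)|\le\eta_k|F(x_k)|$.
> - Put $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$.
> - Take any integer $m_k\ge1$ and compute $B_{k+1}$ from (1.2).

Note that $\eta_k<1$ forces $s_k\ne0$.

**Theorem 3.1** (Steihaug [13])**:** Let assumptions 1–4 hold, and let $0\le\eta_k\le\eta<\theta<1$. There are $\varepsilon,\delta>0$, independent of the sequences $\{m_k\}$ and $\{\eta_k\}$, such that the following hold whenever $|x_0-x^*|_*\le\varepsilon$ and $\|B_0-J\|\le\delta$.

(a) The method is well defined, and $|x_{k+1}-x^*|_*\le\theta\,|x_k-x^*|_*$ at every step.

(b) Every $B_k$ is nonsingular, and $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded.

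(c) If $\eta_k\to0$, then either the method stops at $x^*$ or $x_k\to x^*$ superlinearly.

**Proof.** Put $\delta=(\theta-\eta)/6$ and $d_k=L(\theta^k\varepsilon)^p$. Choose $\varepsilon>0$ so small that $\Omega$ contains the ball $|x-x^*|_*\le\varepsilon$ and

$$\sum_{k\ge0}d_k^2=\frac{L^2\varepsilon^{2p}}{1-\theta^{2p}}\le\delta^2. \tag{3.1}$$

By assumption 3,

$$\|F'(x)-J\|\le d_k\qquad\text{whenever }|x-x^*|_*\le\theta^k\varepsilon. \tag{3.2}$$

Write $t_k=|x_k-x^*|_*$ and $w_k=|(B_k-J)s_k|/|s_k|_*$. We prove by induction that

$$t_k\le\theta^k\varepsilon,\qquad \|B_k-J\|^2+\sum_{i<k}w_i^2\le\delta^2+\sum_{i<k}d_i^2. \tag{3.3}$$

For $k=0$ this is the hypothesis. Suppose that it holds for $k$. Then $\|B_k-J\|\le2\delta$ by (3.1), so (2.1) gives

$$|B_kz|\ge(1-2\delta)|z|_*\qquad\text{for all }z. \tag{3.4}$$

In particular $B_k$ is nonsingular, and an admissible step exists. By (3.2), the remainder

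$$g_k=F(x_k)-J(x_k-x^*)=\int_0^1\bigl[F'(x^*+\tau(x_k-x^*))-J\bigr](x_k-x^*)\,d\tau$$

satisfies $|g_k|\le d_kt_k$. If $F(x_k)=0$, then $t_k=|g_k|\le\delta t_k$, so the method has stopped at $x^*$. Otherwise, take norms in the identity

$$J(x_{k+1}-x^*)=\bigl(B_ks_k+F(x_k)\bigr)-g_k-(B_k-J)s_k.$$

Since $|F(x_k)|\le(1+d_k)t_k$, $\eta_k<1$ and $|s_k|_*\le t_k+t_{k+1}$, we obtain

$$(1-w_k)\,t_{k+1}\le(\eta_k+2d_k+w_k)\,t_k. \tag{3.5}$$

Here $d_k\le\delta$ and $w_k\le\|B_k-J\|\le2\delta$, so

$$t_{k+1}\le\frac{\eta+4\delta}{1-2\delta}\,t_k=\frac{\theta-2\delta}{1-2\delta}\,t_k\le\theta t_k. \tag{3.6}$$

This gives the first half of (3.3) for $k+1$. It also shows that (3.2) applies on the segment from $x_k$ to $x_{k+1}$. The average $M=\int_0^1F'(x_k+\tau s_k)\,d\tau$ therefore satisfies

$$M\in\mathcal A\cap\mathcal C,\qquad Ms_k=y_k,\qquad\|M-J\|\le d_k.$$

Hence $B_{k+1}$ is defined, and Lemma 2.1 gives

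$$\|B_{k+1}-J\|^2+w_k^2\le\|B_k-J\|^2+d_k^2.$$

This completes the induction.

Now (a) is (3.6), and (b) follows from $\|B_k-J\|\le2\delta$ and (3.4). If the method does not stop, then $\sum d_k^2\le\delta^2$ and $\sum w_k^2\le2\delta^2$, so $d_k\to0$ and $w_k\to0$. If also $\eta_k\to0$, then (3.5) gives $t_{k+1}/t_k\to0$. This is superlinear convergence in $|\cdot|_*$, and hence in every norm. ∎

The same inequalities give an explicit rate.

**Corollary 3.2:** Under the hypotheses of Theorem 3.1, with $\varepsilon$ and $\delta$ as in its proof, every iterate with $k\ge1$ satisfies

$$|x_k-x^*|_*\le\left(\frac1k\sum_{i<k}\eta_i+\frac{\theta-\eta}{\sqrt k}\right)^k|x_0-x^*|_*.$$

**Proof.** Since $t_{i+1}\le t_i$, (3.5) gives $t_{i+1}\le(\eta_i+2d_i+2w_i)t_i$. By the Cauchy–Schwarz inequality,

$$\sum_{i<k}(2d_i+2w_i)\le2(1+\sqrt2)\,\delta\sqrt k\le(\theta-\eta)\sqrt k.$$

Multiply the $k$ one-step bounds and apply the inequality of arithmetic and geometric means. ∎

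We now compare the proof with earlier work. The closest source is [13], which also uses the averaged Jacobian $M$ as a common point of the two affine spaces. Its Lemma 3.2 gives one estimate for $\|B_+-J\|$ and another for $\|B_+-J\|^2$. The perturbation term in the second depends on $\|B-J\|$, and it is summed only after linear convergence and boundedness have been deduced from the first. That deduction is referred to Broyden, Dennis and Moré [2] for exact steps, and to Steihaug's earlier work for inexact steps. A further quoted result, Lemma 3.4 of [13], leads from the secant residuals to superlinear convergence.

Inequality (2.2) replaces both estimates, because it has no cross term between $B-J$ and $M-J$. Moreover, the quantity it controls is exactly the $w_k$ that appears in (3.5). Thus (3.5) yields both rates of convergence, and neither quoted result is needed.

Several ingredients are classical:

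- The simultaneous induction on $x_k$ and $B_k$ follows [2].
- The quotient $w_k$ is that of Dennis and Moré [4], and (3.5) is a quantitative form of the sufficiency half of their criterion.
- The norm $|\cdot|_*$ and the handling of the residual come from Dembo, Eisenstat and Steihaug [3].
- For a single least change projection, (2.3) is the familiar orthogonal splitting of the error [5, 6, 7]. See Marwil [11] for the analysis of the squared error of Schubert's update. We claim no novelty for Lemma 2.1 when $m=1$.
- Writing a symmetric product of projectors as $U^*U$ is a standard device for alternating projections; see, for example, [1].

The step that we have not seen elsewhere is the use of convexity in (2.4), which carries the one-projection estimate to every $m$ with unchanged constants.

Steihaug [14] treats a different truncation, by conjugate gradient iterations, which we do not cover. Martínez [10] develops a general local theory of least change secant methods. For exact steps, Corollary 3.2 has the form $(c/\sqrt k)^k$. Such rates, and their derivation by the inequality of means, are known from Rodomanov and Nesterov [12] and Jin and Mokhtari [8] for the convex Broyden class. Lin, Ye and Zhang [9] obtain them for Broyden's method.

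Finally, Hölder continuity was used only to obtain (3.2) and $\sum d_k^2\le\delta^2$. Theorem 3.1 and Corollary 3.2 therefore remain true if assumption 3 is weakened to

$$\|F'(x)-J\|\le\omega(|x-x^*|_*),\qquad \omega\ge0\text{ nondecreasing},\qquad\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty.$$

Indeed, take $d_k=\omega(\theta^k\varepsilon)$. Comparison with the integral over each interval $[\theta^k\varepsilon,\theta^{k-1}\varepsilon]$ gives

$$\sum_{k\ge0}d_k^2\le\frac1{\log(1/\theta)}\int_0^{\varepsilon/\theta}\frac{\omega(t)^2}{t}\,dt,$$

which is at most $\delta^2$ for small $\varepsilon$. This square-Dini condition and the integral comparison are used for a BFGS method by Nguyen Thai An [15].
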